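# The Cost of Public Iterates in High-Dimensional Min-Max Consensus under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—An eavesdropper on a coordinator sees every broadcast, so privacy must cover the whole run of an algorithm. We study what this costs for min-max problems. There are $n$ agents, who securely report gradients at the broadcast points. The broadcasts must be $\epsilon$-differentially private against a change of at most $\delta$ in one agent's gradient. The average cost is $\tau$-strongly convex-concave in dimension $p$, with condition number $\kappa$. A private final answer alone can have error $O(p\delta/(n\tau\epsilon))$. We prove that private broadcasts multiply this error by $\sqrt\kappa$, up to a factor $\ln\kappa$. The upper bound comes from a noisy extragradient method. The lower bound holds for every $K$-round protocol of this kind whose likelihoods satisfy the privacy inequality for all differentiable costs, however it shapes or correlates its noise. It requires $\epsilon\le1$, $\kappa\ge C$, $p\ge C\kappa^5K$, and that the solution is not already known to this accuracy. If privacy is required only for strongly monotone Lipschitz fields, the same bound holds when $n\epsilon\le p/(\kappa^2\ln\kappa)$, and a polynomial loss remains when $n\epsilon\le p\kappa^{1-\Omega(1)}$. We also treat a coordinator that sees only averages and is private for all costs with bounded gradients. In sufficiently high dimension its best duality gap has order $\sqrt{p/(n\epsilon)}$ up to a logarithm, compared with $p/(n\epsilon)$ for a final answer alone.**

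## I. Introduction

Robust learning, resource allocation with coupling constraints, and equilibrium seeking all lead to min-max problems whose data are spread over many agents. A coordinator typically solves such a problem by announcing a point, collecting the agents' replies, and announcing a better point. Even if the replies are secure, the announcements depend on the agents' costs and can expose them.

Cao, Zhang, Poor and Tian [1] formalized this threat for consensus optimization. They require the entire sequence of broadcasts to be $\epsilon$-differentially private [2]. In their analysis of a noisy alternating direction method of multipliers (ADMM), each additional iteration forces more noise into the others. Problems that need many iterations therefore end with poor accuracy. This analysis concerns one algorithm with independent noise, and leaves a basic question unanswered. Is the conflict between iterations and privacy inherent, or can a better coordinator match one that only has to protect its final answer?

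In this paper, we show that the conflict is inherent for high-dimensional min-max problems when agents report gradients at the broadcast points. We keep the threat model and the adjacency relation of [1]. The coordinator sees exact replies and may use them in any way. Suppose that privacy must hold for all differentiable costs, that $\epsilon\le1$, and that $p\ge C\kappa^5K$. Then every $K$-round protocol has worst-case error at least
$$
c\min\left\{R,\ \frac{\sqrt\kappa}{\ln\kappa}\cdot\frac{p\delta}{n\tau\epsilon}\right\}
$$
for large $\kappa$, where $R$ is a known bound on the norm of the solution (Theorem 2). Independent Laplacian noise of decreasing magnitude attains this up to the logarithm (Theorem 1). Theorem 2 also gives a bound when privacy is required only for strongly monotone Lipschitz fields; that bound weakens as $n$ grows. Theorem 3 treats bounded gradients and coordinators that see only averages.

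The proof is a change of measure. An adversary answers according to one problem and then, having seen the coordinator's noise, switches to a nearby problem. Each switch alters different replies, so all the switches together cost no more privacy than one. Their likelihood ratios, however, multiply.

Our lower bounds do not apply to pure minimization. They also exclude agents that evaluate their costs at points that are never broadcast, as in the local subproblems of ADMM.

Related Works: Algorithms with purely private iterates are analyzed by composition in [1], [3], [4], and private equilibrium seeking is studied in [5]. The optimal purely private methods for convex minimization in [6], [7] release only their output. For saddle points and variational inequalities, optimal rates under approximate privacy appear in [8]–[10]. To our knowledge, the best earlier lower bound that applies to our protocols is the packing bound on the output [11], [6], which does not grow with $\kappa$.

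The closest lower bound in spirit is due to Menart and Nikolov [12]. They bound the number of gradient evaluations when each reply is privatized under concentrated privacy. Here the replies are exact, and the bound concerns accuracy. Our hard instance uses three known devices: chains for saddle-point problems [13], [14], random directions hidden by a threshold [15], and a penalty on queries that leave the known subspace [16], [12]. Exploiting the correlation between an accurate output and hidden data is the idea behind tracing attacks [17].

## II. Problem Formulation and Algorithm Development

In this section, we describe the problem, the protocols, and a private algorithm. Norms are Euclidean. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences.

### A. Min-max consensus with a broadcasting coordinator

Let $p$ be even and write $x=(x^0,x^1)$ with $x^0,x^1\in\mathbb R^{p/2}$. Agent $i$ holds a continuously differentiable cost $f_i$. The agents wish to solve
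$$
\min_{x^0}\max_{x^1}\ \frac1n\sum_{i=1}^nf_i(x^0,x^1)+g_0(x^0)-g_1(x^1),
$$
where $g_0,g_1$ are public, proper, closed and convex. The *saddle field* of $f_i$ is $A_i=(\nabla_{x^0}f_i,-\nabla_{x^1}f_i)$. Put $A=\frac1n\sum_iA_i$ and $g(x)=g_0(x^0)+g_1(x^1)$. The solution $x^*$ satisfies
$$
0\in A(x^*)+\partial g(x^*). \tag{1}
$$
Problem (1) also makes sense for general continuous fields $A_i$, and then includes the equilibria of monotone games.

A *$K$-round protocol* works as follows. In round $k$, the coordinator broadcasts a message $y_k$. The messages $y_1,\dots,y_k$ determine a point $x_k$, and each agent securely returns $A_i(x_k)$. The output is $x_K$.

Given the earlier messages and replies, $y_k$ has an arbitrary jointly measurable density with respect to a fixed $\sigma$-finite measure. For a database $\mathcal D=(A_1,\dots,A_n)$, let $P(y\mid\mathcal D)$ be the product of these densities at $y=(y_1,\dots,y_K)$. Let $\mathcal F$ be the set of admissible fields.

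**Definition 1** ([1])**.** *Two databases in $\mathcal F^n$ are adjacent if they differ only for one agent $j$, and $\sup_x\|A_j(x)-\widetilde A_j(x)\|\le\delta$.*

**Definition 2.** *A protocol is $\epsilon$-differentially private if $P(y\mid\mathcal D)\le e^\epsilon P(y\mid\widetilde{\mathcal D})$ for all $y$ and all adjacent $\mathcal D,\widetilde{\mathcal D}\in\mathcal F^n$.*

For countably many possible messages, as in any finite-precision implementation, this is exactly the usual definition [2]. For continuous messages it also excludes exceptions on null sets.

### B. Differentially private extragradient method

Algorithm 1 is the extragradient method [18], [19] with Laplacian noise. It is a protocol with $K=2I+1$ rounds whose first message is empty.

**Algorithm 1** Differentially Private Extragradient Method

Parameters: an integer $I$ and positive numbers $\alpha(1),\dots,\alpha(I)$. Set $x(0)=0$. For $j=1,\dots,I$:

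1. The coordinator draws independent vectors $\xi,\xi'$ with density proportional to $e^{-\alpha(j)\|\cdot\|}$.
2. It collects the replies at $x(j-1)$ and broadcasts $a=A(x(j-1))+\xi$. Everyone computes $\widetilde x=\operatorname{prox}_{g/(2L)}(x(j-1)-a/(2L))$.
3. It collects the replies at $\widetilde x$ and broadcasts $a'=A(\widetilde x)+\xi'$. Everyone computes $x(j)=\operatorname{prox}_{g/(2L)}(x(j-1)-a'/(2L))$.

Here $L$ is the Lipschitz constant introduced next.

## III. Analysis of Privacy and Convergence

In this section, we bound the error of Algorithm 1 and then the error of every protocol. Call a field $B$ *regular* if, for all $x,x'$,
$$
\langle B(x)-B(x'),x-x'\rangle\ge\tau\|x-x'\|^2,\qquad \|B(x)-B(x')\|\le L\|x-x'\|.
$$
These are the inequalities that [1] imposes on gradients. Put $\kappa=L/\tau$. We work under one of two alternative assumptions.

**Assumption 1.** *$\mathcal F$ consists of the saddle fields of all continuously differentiable functions. Accuracy is required whenever the average $A$ is regular.*

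**Assumption 2.** *$\mathcal F$ consists of all regular fields.*

Under Assumption 1, privacy may not rely on the costs being well behaved. Under Assumption 2 it may.

As a benchmark, suppose that only the output must be private. Strong monotonicity shows that a change of $\delta/n$ in a regular average moves $x^*$ by at most $\delta/(n\tau)$. Adding Laplacian noise to $x^*$ therefore gives error
$$
O\!\left(\frac{p\delta}{n\tau\epsilon}\right) \tag{2}
$$
under Assumption 2. The same holds under Assumption 1, because an $\epsilon$-private mechanism on a subset of a metric space extends to a $2\epsilon$-private mechanism on the whole space [20].

### A. Privacy and convergence of Algorithm 1

**Theorem 1.** *Let $q=1-1/(3\kappa)$ and $\alpha(j)=\frac{n\epsilon}{2\delta}(1-q^{1/3})q^{(I-j)/3}$. Then Algorithm 1 is $\epsilon$-differentially private for every $\mathcal F$. If $A$ is regular, then*
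$$
\mathbb E\|x(I)-x^*\|^2\le q^I\|x^*\|^2+2916\,\kappa\,\frac{p(p+1)\delta^2}{(n\tau\epsilon)^2}. \tag{3}
$$

The proof, in Appendix A, combines the standard extragradient analysis with a geometric noise schedule of the kind used in [1], [4].

### B. A lower bound for all protocols

We first consider protocols that query a single field $B$, and write $P(y\mid B)$ for their likelihood.

**Lemma 1.** *There are absolute constants $C_0,C_1,C_2,c_1>0$ with the following property. Let $m\ge C_2$ be a multiple of $4$, let $p\ge C_2m^5K$, and put*
$$
\lambda=C_0m,\qquad D=\lambda^{-2},\qquad \Lambda=\frac{c_1pD}{\ln m}.
$$
*Then there is a family $\mathcal H$ of fields on $\mathbb R^p$ such that:*

1) *Each $B\in\mathcal H$ is $C_1m$-Lipschitz and has a zero of norm at most $\sqrt m$. Moreover, $B-2\,\mathrm{Id}$ is the saddle field of a convex-concave function and has norm at most $3\lambda$ everywhere.*
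2) *Suppose that a $K$-round protocol satisfies*
$$
P(y\mid B+h)\ge e^{-\Lambda}P(y\mid B) \tag{4}
$$
*for all $y$, all $B\in\mathcal H$, and all $1$-Lipschitz fields $h$ with $\sup_x\|h(x)\|\le D$. Then for some $B\in\mathcal H$, with probability at least $3/4$, its output is at distance at least $\sqrt m/8$ from the zero of $B$.*

The full proof occupies Appendices B and C, and its idea is as follows. The field hides a chain of $m$ Gaussian vectors. In every stretch of $O(\ln m)$ links, some vector must acquire a correlation $\varrho$ with the broadcasts while appearing in the replies with weight only $O(\lambda\varrho)$. We then stretch this vector by a factor $1+\theta$ along a subspace containing the broadcasts. This changes the earlier replies by $O(\lambda\theta\varrho^2)$ and changes the Gaussian log-density by order $p\theta\varrho^2$. A perturbation of size $D$ thus gains order $pD/\lambda$, whatever the value of $\varrho$. The gains add over about $m/\ln m$ stretches, while the sizes of the perturbations do not.

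We take $C_2$ large enough that $\Lambda\ge2$. Lemma 1 now yields the main result.

**Theorem 2.** *Let $\epsilon\le1$ and $R>0$. Define*
$$
\kappa_*=\kappa\ \text{ under Assumption 1},\qquad 
\kappa_*=\min\left\{\kappa,\Big(\frac{\kappa p}{n\epsilon\ln\kappa}\Big)^{1/3}\right\}\ \text{ under Assumption 2}.
$$
*Suppose that $\kappa_*\ge C$ and $p\ge C\kappa_*^5K$. For every $\epsilon$-differentially private $K$-round protocol with $g=0$, there is a database of convex-concave costs, with regular average and $\|x^*\|\le R$, such that with probability at least $3/4$,*
$$
\|x_K-x^*\|\ge c\min\left\{R,\ \frac{\sqrt{\kappa_*}}{\ln\kappa_*}\cdot\frac{p\delta}{n\tau\epsilon}\right\}. \tag{5}
$$

*Proof.* Let $m$ be the largest multiple of $4$ not exceeding $c'\kappa_*$, for a small absolute constant $c'$. Put
$$
X=\min\left\{\frac R{\sqrt m},\ \frac{\delta\Lambda}{4\epsilon n\tau D}\right\}.
$$
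For each $B\in\mathcal H$, we build a database with average $\tau XB(x/X)$. This average is regular, and its zero has norm at most $R$. Every reply will be a known function of $x_k$ and $B(x_k/X)$, so the given protocol becomes a protocol for $B$. Once (4) is verified, Lemma 1 gives error $X\sqrt m/8$, which is (5).

*Assumption 1.* Give agent $1$ the field $n\tau XB(x/X)$, and give the others zero. Fix $y$ and $h$. Let $u_1,u_2,\dots$ be the distinct points among the $x_k/X$, and let $\rho>0$ be less than half of every distance between them. Define
$$
H(u)=\sum_l\Big(1-\frac{\|u-u_l\|^2}{\rho^2}\Big)_+^3\,\big\langle (h^0(u_l),-h^1(u_l)),\,u-u_l\big\rangle. \tag{6}
$$
The saddle field $\widehat h$ of $H$ has norm at most $2D$ and agrees with $h$ at each $u_l$. Hence $P(y\mid B+h)=P(y\mid B+\widehat h)$. Agent $1$ can pass from $B$ to $B+\widehat h$ in $\lceil2n\tau XD/\delta\rceil$ adjacent steps. The total privacy loss is at most $\Lambda/2+\epsilon\le\Lambda$.

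*Assumption 2.* Let $n'=\min\{n,\lfloor\Lambda/(2\epsilon)\rfloor\}$. Give $n'$ agents the field
$$
\tau x+\frac n{n'}\,\tau X\,(B-\mathrm{Id}+th)(x/X)
$$
with $t=0$, and give the others $\tau x$. For every $t\in[0,1]$, this field is $\tau$-strongly monotone, with Lipschitz constant at most
$$
C\tau m\frac n{n'}\le C\tau\max\left\{m,\ \frac{n\epsilon}p\,m^3\ln m\right\}\le L.
$$
The last inequality holds when $c'$ is small. We can therefore raise $t$ to $1$, one agent at a time, without leaving $\mathcal F^n$. The total privacy loss is at most
$$
\epsilon n'\left\lceil \frac{n\tau XD}{n'\delta}\right\rceil\le\frac\Lambda4+\frac\Lambda2.\qquad\blacksquare
$$

When $\kappa_*=\kappa$, and $K$ is large enough for the first term of (3) to be negligible, (3) and (5) determine the optimal error up to a factor $\ln\kappa$. (If $R$ is the smaller term, the output $0$ suffices.) This covers every $n$ under Assumption 1, and $n\epsilon\le p/(\kappa^2\ln\kappa)$ under Assumption 2. Under Assumption 2 with $n\epsilon\le p\kappa^{1-a}$ and fixed $0<a\le1$, the loss relative to (2) is still at least $\kappa^{a/6}$ up to logarithms. Our bounds do not match in that range.

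**Remark 1.** *Minimization is strictly easier. With $K$ equal to $\sqrt\kappa$ times a logarithmic factor, the accelerated method of [21] has mean squared error $O(\sigma^2/(\tau^2K))$ under gradient noise of second moment $\sigma^2$. Privacy holds with $\sigma=O(Kp\delta/(n\epsilon))$. The loss relative to (2) is then at most $\kappa^{1/4}$ up to logarithms.*

## IV. Application to Costs with Bounded Gradients

In this section, we allow one agent's cost to be replaced entirely. Let $\mathcal X$ be the product of two balls of radius $R$ centered at zero. Let $\mathcal F$ consist of the saddle fields of all continuously differentiable costs with $\|\nabla f_i\|\le G$ on $\mathcal X$. Two databases are now adjacent if they differ for one agent.

Privacy is required on all of $\mathcal F^n$. Accuracy is required when the average cost $F$ is convex-concave, and is measured by
$$
\operatorname{Gap}(x)=\max_{u\in\mathcal X}\big[F(x^0,u^1)-F(u^0,x^1)\big].
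$$
An *averaging protocol* keeps its points in $\mathcal X$ and uses only the average of the replies in each round.

**Theorem 3.** *Let $\epsilon\le1$ and $N=n\epsilon/p\ge C$.*

1) *Some $\epsilon$-differentially private averaging protocol with $\lceil N\rceil+1$ rounds has $\mathbb E\operatorname{Gap}\le CGR/\sqrt N$.*
2) *If $p\ge CK(N\ln N)^5$, every $\epsilon$-differentially private $K$-round averaging protocol has $\mathbb E\operatorname{Gap}\ge cGR/\sqrt{N\ln N}$ on some database with convex-concave average.*
3) *Some $\epsilon$-differentially private mechanism that releases only its output has $\mathbb E\operatorname{Gap}\le12GR/N$.*

*Proof.* 1) Take $I=\lceil N\rceil$ projected steps $x_{k+1}=\Pi_{\mathcal X}(x_k-\iota(A(x_k)+\xi_k))$ from $x_1=0$, and output the mean of $x_1,\dots,x_I$. Laplacian noise with parameter $n\epsilon/(2GI)$ ensures privacy and has second moment $\sigma^2\le36G^2$. The usual telescoping sum gives
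$$
\mathbb E\operatorname{Gap}\le\frac{R^2}{\iota I}+\frac\iota2(G^2+\sigma^2)+\frac{\sqrt2R}I\,\mathbb E\Big\|\sum_k\xi_k\Big\|.
$$
The last expectation is at most $\sigma\sqrt I$. Choose $\iota=R/(G\sqrt I)$.

2) Let $m=4\lceil C'N\ln N\rceil$ for a large constant $C'$, and let $X=R/\sqrt m$. For $B\in\mathcal H$, give every agent the field $\frac G{8\lambda}B(x/X)$, whose norm on $\mathcal X$ is at most $G/2$.

Take $\widehat h$ from (6) and $n'=\lceil nD/(2\lambda)\rceil$. Adding $\frac n{n'}\frac G{8\lambda}\widehat h(x/X)$ to $n'$ agents keeps them in $\mathcal F$ and turns $B$ into $B+\widehat h$. The privacy loss is $\epsilon n'\le pDN/(2\lambda)+1\le\Lambda$, so (4) holds.

The average cost is strongly convex-concave with modulus $\mu=G/(4\lambda X)$, so $\operatorname{Gap}(x)\ge\frac\mu2\|x-x^*\|^2$. By Lemma 1, with probability at least $3/4$ the gap is at least $\mu mX^2/128=GR/(512C_0\sqrt m)$.

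3) We use the exponential mechanism, as in [6]. Replacing one agent changes $\operatorname{Gap}$ by at most $6GR/n$. Sampling from the density proportional to $e^{-\beta\operatorname{Gap}}$ on $\mathcal X$ is therefore private for $\beta=n\epsilon/(12GR)$.

When $F$ is convex-concave, $\operatorname{Gap}$ is convex with minimum zero. Let $Z(\beta)$ be the normalizing constant. Shrinking $\mathcal X$ toward a minimizer shows that $\beta^pZ(\beta)$ is nondecreasing. Hence $\mathbb E\operatorname{Gap}=-(\ln Z)'(\beta)\le p/\beta$. ∎

## V. Conclusion

We have shown that, for high-dimensional min-max problems solved through gradients at public points, the tradeoff between iterations and pure differential privacy cannot be designed away. When privacy holds for all differentiable costs, protecting the broadcasts costs a factor $\sqrt\kappa$ up to a logarithm, and independent Laplacian noise is nearly optimal. We have not removed the logarithm, determined the exact loss under Assumption 2 for large $n$, or treated agents that solve local subproblems.

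## Appendix A: Proof of Theorem 1

Each message is a noisy value of $A$ at a point fixed by earlier messages. Between adjacent databases, its density changes by a factor of at most $e^{\alpha(j)\delta/n}$. Since $2\sum_j\alpha(j)\delta/n\le\epsilon$, the protocol is private.

For convergence, write $x=x(j-1)$, $x^+=x(j)$ and $\sigma_j^2=\mathbb E\|\xi\|^2=p(p+1)/\alpha(j)^2$. The point $u^+=\operatorname{prox}_{g/(2L)}(x-a/(2L))$ satisfies, for every $u$,
$$
\frac{\langle a,u^+-u\rangle+g(u^+)-g(u)}L\le\|x-u\|^2-\|u^+-u\|^2-\|x-u^+\|^2.
$$
Apply this to $\widetilde x$ with $u=x^+$, and to $x^+$ with $u=x^*$. Adding and using Young's inequality gives
$$
\frac{\langle a',\widetilde x-x^*\rangle+g(\widetilde x)-g(x^*)}L\le\|x-x^*\|^2-\|x^+-x^*\|^2-\|x-\widetilde x\|^2+\frac{\|a'-a\|^2}{4L^2}.
$$
By (1) and strong monotonicity, the left side has expectation at least $\mathbb E\|\widetilde x-x^*\|^2/\kappa$. Also,
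$$
\mathbb E\|a'-a\|^2\le2L^2\,\mathbb E\|x-\widetilde x\|^2+4\sigma_j^2,\qquad 
\frac{\|\widetilde x-x^*\|^2}\kappa+\frac{\|x-\widetilde x\|^2}2\ge\frac{\|x-x^*\|^2}{3\kappa}.
$$
Therefore $\mathbb E\|x^+-x^*\|^2\le q\,\mathbb E\|x-x^*\|^2+\sigma_j^2/L^2$. After $I$ steps, the noise terms contribute at most
$$
\frac{4p(p+1)\delta^2}{(n\epsilon L)^2(1-q^{1/3})^3}.
$$
The inequality $1-q^{1/3}\ge1/(9\kappa)$ gives (3). ∎

## Appendix B: The Hard Family

Let $\sigma(t)=t\bmod2$. Call a matrix $U=[v_1,\dots,v_m]$ *admissible* if each $v_t\in\mathbb R^p$ is supported on block $\sigma(t)$ and
$$
(1-\lambda^{-2})I\preceq U^{\mathsf T}U\preceq I.
$$
For $\sigma\in\{0,1\}$, let $U_\sigma$ consist of the columns of parity $\sigma$, restricted to their block. For a vector in $\mathbb R^m$, the superscript $\sigma$ selects the entries of that parity. Define
$$
S=\{z\in[0,1]^m:\ z_t\ge z_{t+2}\text{ for }t\le m-2\},
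$$
with the conventions $z_0=1$ and $z_{m+1}=0$. This set is the product of its even and odd parts.

For $x\in\mathbb R^p$ and $z\in S$, put
$$
s=U^{\mathsf T}x,\qquad r^\sigma=\big(s^\sigma-z^\sigma,\ (I-U_\sigma U_\sigma^{\mathsf T})^{1/2}x^\sigma\big),\qquad \nu_\sigma=\|r^\sigma\|.
$$
At $z=0$, the map $x^\sigma\mapsto r^\sigma$ is a linear isometry. Moreover,
$$
\nu_\sigma^2=\|x^\sigma\|^2-2\langle s^\sigma,z^\sigma\rangle+\|z^\sigma\|^2
=\|x^\sigma-U_\sigma z^\sigma\|^2+\|z^\sigma\|^2-\|U_\sigma z^\sigma\|^2. \tag{7}
$$
In particular,
$$
\nu_\sigma\ge\max\big\{\|s^\sigma-z^\sigma\|,\ \|x^\sigma-U_\sigma z^\sigma\|,\ \|x^\sigma\|-\sqrt m\big\}. \tag{8}
$$

We use the functions
$$
\psi(r)=\sqrt{1+\|r\|^2},\qquad \phi(r)=(1-\|r\|^2)_+^3,\qquad w(u)=2u-u^2/2,
$$
and abbreviate $\phi_\sigma=\phi(r^\sigma)$. On $[0,1]$ we have $1\le w'\le2$ and $w''=-1$. Put $\omega_t=w(z_{t-1})-w(z_{t+1})$. These numbers are nonnegative, and those of either parity sum to at most $3/2$. Define
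$$
b(z)=\sum_{t\text{ odd}}\omega_tw(z_t)=w(1)w(z_1)-\sum_{t\text{ even}}\omega_tw(z_t)\in[0,9/4]
$$
and
$$
\Psi(x,z)=\psi(r^0)-\psi(r^1)+\frac1\lambda\sum_{t=1}^m(-1)^tz_t+\eta\,\phi_0\phi_1b(z).
$$
Here $\eta\le10^{-3}$ is a sufficiently small absolute constant. The constant $C_0$ is chosen large afterwards, and $C_2$ after that.

Let $\Phi(x)=\min_{z^0}\max_{z^1}\Psi(x,z)$. Let $B_U$ be $2\,\mathrm{Id}$ plus $\lambda$ times the saddle field of $\Phi$. The family $\mathcal H$ consists of the fields $B_U$ with $U$ admissible. Part 1 of Lemma 1 follows from the next lemma and (8).

**Lemma 2.** *Let $U$ be admissible.*

(a) *$\Psi(x,\cdot)$ has a unique saddle point $z=z(x)$ in $S$. The function $\Phi$ is convex-concave and continuously differentiable, and*
$$
B_U(x)=2x+\lambda(\gamma_0x^0,\gamma_1x^1)-\lambda\sum_{t=1}^mc_tv_t,\qquad c_t=\gamma_{\sigma(t)}z_t, \tag{9}
$$
*where $1/2\le\gamma_\sigma\sqrt{1+\nu_\sigma^2}\le2$.*

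(b) *Each $c_t$, and the saddle field of $\Phi$, is $C$-Lipschitz in $x$, with $C$ independent of $C_0$.*

(c) *The coefficients $\gamma_\sigma,c_t$ are functions of $\|x^0\|,\|x^1\|$ and $s$ alone. If $c_t(x)=0$ for all $t\ge u$, then $B_U(x)$ agrees with a fixed function of $x,v_1,\dots,v_{u-1}$.*

(d) *Put $a_t=\gamma_{\sigma(t)}s_t$ and $c_0=1$. Then $a_t\le3$, $c_t\le2$, and*
$$
c_t\le\Big(\max_{u\ge t}a_u-\frac1\lambda+\frac{c_{t-1}}4\Big)_+. \tag{10}
$$

(e) *The zero $x_U$ of $B_U$ satisfies $\|x_U\|\le\sqrt m$ and $\langle v_t,x_U\rangle\ge1/2$ for all even $t$.*

*Proof.* (a) Fix the variables of parity $1-\sigma$. The second derivative of $(-1)^\sigma\Psi$ in a direction $(\dot r,\dot z)$ of $(r^\sigma,z^\sigma)$ is
$$
\psi''[\dot r,\dot r]+\eta\phi_{1-\sigma}\Big(\pm b\,\phi''[\dot r,\dot r]-2\langle\nabla\phi,\dot r\rangle\sum\omega_tw'(z_t)\dot z_t+\phi_\sigma\sum\omega_t\dot z_t^2\Big),
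$$
with sums over parity $\sigma$.

We have $\|\phi''\|\le6$ and $\|\nabla\phi\|^2\le36\phi$. By the Cauchy-Schwarz and Young inequalities, the middle term in the parentheses is at most $\phi_\sigma\sum\omega_t\dot z_t^2+216\|\dot r\|^2$ in absolute value. The expression in parentheses is thus at least $-230\|\dot r\|^2$, and it vanishes when $\nu_\sigma\ge1$. Since $\psi''\succeq(1+\nu_\sigma^2)^{-3/2}I$, the second derivative is nonnegative, and positive if $\dot r\ne0$.

Hence $\Psi$ is jointly convex in $(x^0,z^0)$ and jointly concave in $(x^1,z^1)$, strictly so in $z^0$ and $z^1$ for fixed $x$. By compactness, the saddle point exists, is unique and depends continuously on $x$. Minimization and maximization can be exchanged, so $\Phi$ is convex-concave.

The difference $\Phi(x')-\Phi(x)$ lies between the values of $\Psi(x',\cdot)-\Psi(x,\cdot)$ at $(z^0(x'),z^1(x))$ and at $(z^0(x),z^1(x'))$. Thus $\nabla\Phi(x)=\nabla_x\Psi(x,z(x))$. Finally, $(-1)^\sigma\nabla_{r^\sigma}\Psi=\gamma_\sigma r^\sigma$, where
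$$
\gamma_\sigma=\frac1{\sqrt{1+\nu_\sigma^2}}-(-1)^\sigma\,6\eta(1-\nu_\sigma^2)_+^2\,\phi_{1-\sigma}b.
$$
Block $\sigma$ of the saddle field is therefore $\gamma_\sigma(x^\sigma-U_\sigma z^\sigma)$. This gives (9) and the bounds on $\gamma_\sigma$.

(b) The saddle point satisfies, for each $\sigma$ and all $z'\in S$,
$$
\sum_{\sigma(t)=\sigma}(z'_t-z_t)\Big[\gamma_\sigma(z_t-s_t)+\frac1\lambda-\eta\phi_0\phi_1w'(z_t)\omega_t\Big]\ge0. \tag{11}
$$
Equivalently, $z=\Pi_S(s-\Gamma(r,z))$, where
$$
\Gamma_t=\frac{\lambda^{-1}-\eta\phi_0\phi_1w'(z_t)\omega_t}{\gamma_{\sigma(t)}}.
$$
The vector $(w'(z_t)\omega_t)_t$ equals $\nabla b$ up to signs. It has norm at most $6$ and is $C$-Lipschitz in $z$. Also, $1/\gamma_\sigma=\psi(r^\sigma)$ when $\nu_\sigma\ge1$. It follows that $\gamma_\sigma$, $1/\gamma_\sigma$ and $\gamma_\sigma r^\sigma$ are $C$-Lipschitz in $(r,z)$.

Because $\phi_0\phi_1$ vanishes unless $\nu_0,\nu_1<1$, the Lipschitz constant of $\Gamma$ is at most $C(\sqrt m/\lambda+\eta)\le1/4$. For any two points, $\|\Delta r\|\le\|\Delta x\|+\|\Delta z\|$, and hence
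$$
\|\Delta z\|\le\|\Delta x\|+\tfrac14(\|\Delta x\|+2\|\Delta z\|).
$$
So $z(x)$ is $5/2$-Lipschitz, and (b) follows.

(c) The first statement follows from (7). For the second, $z(x)$ is also the unique saddle point on $S\cap\{z_t=0\text{ for }t\ge u\}$. On that set, $\Psi$ does not involve $v_u,\dots,v_m$.

(d) The first two bounds follow from (8) and (a). For (10), assume $z_t>0$. Let $u\ge t$ be the last index of the same parity with $z_u=z_t$. A small decrease of $z_u$ is feasible, so (11) gives
$$
c_t\le a_u-\lambda^{-1}+4\eta\phi_0\phi_1z_{t-1},
$$
where we used $\omega_u\le2z_{u-1}\le2z_{t-1}$. If $\phi_0\phi_1>0$, then $\gamma_0,\gamma_1>1/3$, so $z_{t-1}\le3c_{t-1}$. Since $12\eta\le1/4$, (10) follows.

(e) At the zero, $2x^\sigma+\lambda\gamma_\sigma(x^\sigma-U_\sigma z^\sigma)=0$. Thus $x^\sigma$ is a multiple of $U_\sigma z^\sigma$ by a factor in $(0,1)$, and $\|x\|\le\sqrt m$. By (7),
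$$
\nu_\sigma^2\le\frac{16m(1+\nu_\sigma^2)}{\lambda^2}+\frac m{\lambda^2}.
$$
For large $C_0$, this gives $\nu_\sigma\le5\sqrt m/\lambda\le1/4$ and $\phi_0\phi_1\ge1/2$. Take $z'=(1,\dots,1)$ in (11) and add the two parities. Using (8), we obtain
$$
\frac\eta2\sum_{t=1}^m(1-z_t)(z_{t-1}-z_{t+1})\le2\sqrt m\,\|z-s\|+\frac m\lambda\le\frac{16}{C_0}.
$$
The sum telescopes to $1-z_m$, so $z_m\ge3/4$ once $C_0\ge128/\eta$. For even $t$, we conclude that $s_t\ge z_t-\nu_0\ge1/2$. ∎

## Appendix C: Proof of Part 2 of Lemma 1

Draw the $v_t$ independently, each centered Gaussian on its block with covariance $\frac{2-\lambda^{-2}}pI$. Let $Q(U)$ be their joint density. Run the protocol on $B_U$, with zero replies if $U$ is not admissible.

The singular values of a $d_1\times d_2$ standard Gaussian matrix, $d_1\ge d_2$, lie within $\sqrt{d_1}\pm(\sqrt{d_2}+u)$ with probability at least $1-2e^{-u^2/2}$ [22]. Take $u=3$ for each block. Since $p\ge C_2m^5$, the matrix $U$ is admissible with probability at least $0.95$.

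### A. Progress along the chain

Let $\pi_k$ be the largest $t$ such that $c_t(x_j)>0$ for some $j\le k$, and let $\pi_0=0$. Consider the event
$$
|\langle v_u,x_k\rangle|\le\lambda^{-2}\|x_k^{\sigma(u)}\|\quad\text{for all }k\le K\text{ and }u>\pi_{k-1}. \tag{12}
$$
Fix $u$ and $k$. By Lemma 2(c), when $U$ is admissible and $\pi_{k-1}<u$, the first $k-1$ replies agree with those of an experiment that uses only $v_1,\dots,v_{u-1}$. In that experiment, $v_u$ is independent of $x_k$. Gaussian tails and a union bound give
$$
\mathbb P\big(U\text{ is admissible and (12) fails}\big)\le2mKe^{-p/(4\lambda^4)}\le0.05.
$$

Let $\mathcal E$ be the event that $U$ is admissible, (12) holds, and $\|x_K-x_U\|<\sqrt m/8$. We will prove that $\mathbb P(\mathcal E)\le e^{-3}$. Conditional on admissibility, the output is then this close with probability at most $(e^{-3}+0.05)/0.95<1/4$, which proves the lemma.

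Put $\ell=\lceil\log_2(48\lambda)\rceil$. Three facts hold on $\mathcal E$. First, (8) and (12) give
$$
a_u(x_k)\le\frac{4\sqrt m}{\lambda^2}\le\frac1{4\lambda}\quad\text{for }u>\pi_{k-1}. \tag{13}
$$
Second, iterating (10) shows that
$$
\text{if }a_u(x)\le\frac1{4\lambda}\text{ for all }u>t_0,\text{ then }c_t(x)=0\text{ for all }t\ge t_0+\ell. \tag{14}
$$
In particular, $\pi_k<\pi_{k-1}+\ell$.

Third, $\pi_{K-1}\ge m/2$. Otherwise (12) and $\|x_K\|\le2\sqrt m$ would give $|\langle v_u,x_K\rangle|\le1/4$ for the $m/4$ even indices $u>m/2$. Lemma 2(e) would then force $\|x_K-x_U\|^2\ge m/64$.

### B. One exposed vector in each stretch

Fix $(U,y)\in\mathcal E$ and put $J=\lfloor m/(6\ell)\rfloor\ge m/(12\ell)$. For $1\le j\le J$, let $T_j$ be the first $k$ with $\pi_k\ge3j\ell$. Then
$$
T_1<\dots<T_J<K,\qquad \pi_{T_j}<3j\ell+\ell.
$$

Fix $j$. For $u\ge1$, let $\bar a_u=\max_{k\le T_j}a_u(x_k)$ if this exceeds $1/(4\lambda)$, and let $\bar a_u=0$ otherwise. Put $\bar a_0=1$. Let $t_j$ be the smallest maximizer of $2^u\bar a_u$.

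By (14), some $u>3j\ell-\ell$ has $\bar a_u>1/(4\lambda)$. By (13), $\bar a_u=0$ for $u\ge3j\ell$. Since every $\bar a_u\le3$, it follows that
$$
3j\ell-2\ell<t_j<3j\ell,\qquad \bar a_{t_j}>\frac1{4\lambda}. \tag{15}
$$
For $k\le T_j$ and $t\le t_j$, (10) gives $c_t(x_k)\le2^{t_j-t}\bar a_{t_j}+c_{t-1}(x_k)/4$. Induction from $c_0=\bar a_0$ yields $c_t(x_k)\le2^{t_j-t+1}\bar a_{t_j}$. Hence $c_{t_j}(x_k)\le2\bar a_{t_j}$.

Write $\sigma=\sigma(t_j)$. Inside block $\sigma$, let $W_j$ be the span of

- the vectors $x_k^\sigma$ with $k\le T_j$, and
- the vectors $v_u$ of parity $\sigma$ with $u<3j\ell+\ell$ and $u\ne t_j$.

Let $\Pi_j$ be the orthogonal projection onto $W_j$, and put $\varrho_j=\|\Pi_jv_{t_j}\|\le1$.

For $k\le T_j$, the vector $x_k^\sigma-\sum_{u\ne t_j,\,\sigma(u)=\sigma}z_u(x_k)v_u$ belongs to $W_j$. By (8), its norm is at most $\nu_\sigma+1$. By admissibility, the subtracted sum has inner product at most $\sqrt m/\lambda^2$ with $v_{t_j}$. Therefore
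$$
a_{t_j}(x_k)\le\gamma_\sigma\Big(\varrho_j(\nu_\sigma+1)+\frac{\sqrt m}{\lambda^2}\Big)\le3\varrho_j+\frac1{8\lambda}.
$$
Together with (15), this gives $\bar a_{t_j}\le6\varrho_j$. Let $\beta_j$ be the power of two with $\beta_j\le\varrho_j<2\beta_j$. We have shown that
$$
\frac1{48\lambda}<\beta_j\le1,\qquad c_{t_j}(x_k)\le24\beta_j\quad\text{for }k\le T_j. \tag{16}
$$

Call $(t_j,T_j,\beta_j)_{j\le J}$ the *type* of $(U,y)$. There are at most $(mK\ell)^J$ types. Fix one, and let $\mathcal E'$ be the part of $\mathcal E$ with that type.

### C. A single small perturbation

Put $\theta_j=D/(48\lambda\beta_j^2)$, which is at most $1$ by (16). For $(U,y)\in\mathcal E'$, define
$$
e_j=\frac{\theta_j}{1+\theta_j}\Pi_jv_{t_j},\qquad 
\mu_j(x)=\min\Big\{1,\ 2\lambda\max_{u\ge t_j}c_u(x)\Big\},
$$
with $\mu_{J+1}=0$. Then define
$$
\chi_j(x)=\min\big\{c_{t_j}(x),\ 24\beta_j(\mu_j(x)-\mu_{j+1}(x))\big\},\qquad h(x)=\lambda\sum_{j=1}^J\chi_j(x)e_j.
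$$
We have $24\lambda\beta_j\|e_j\|\le D$, and $\mu_j$ is nonincreasing in $j$. Hence
$$
\|h(x)\|\le D\sum_j(\mu_j(x)-\mu_{j+1}(x))\le D.
$$
By Lemma 2(b) and (16), each $\chi_j/(24\beta_j)$ is $C\lambda$-Lipschitz. The Lipschitz constant of $h$ is thus at most $CJ\lambda D\le C/C_0\le1$. So (4) applies to $h$. Although $h$ depends on $y$, this is allowed because (4) holds pointwise.

For $k\le T_j$ we have $\mu_{j+1}(x_k)=0$, because $t_{j+1}>3j\ell+\ell>\pi_{T_j}$ when $j<J$. By (16),
$$
\chi_j(x_k)=c_{t_j}(x_k)\quad\text{for }k\le T_j. \tag{17}
$$

### D. Change of measure

We now run the protocol in a second experiment, determined by the fixed type. Draw $U'$ with density $Q$, and use its columns $v'_t$ as the initial *current vectors*. After $x_k$ is announced, do the following.

1. If $k=T_j$, form $W_j$ from the points and the current vectors. Put $e_j=\theta_j\Pi_jv'_{t_j}$, and replace $v'_{t_j}$ by $v'_{t_j}+e_j$.
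2. For each $j$ with $T_j>k$, put $s_{t_j}=(1+\theta_j)\langle v'_{t_j},x_k\rangle$. For every other $t$, let $s_t$ be the inner product of $x_k$ with the current vector. Compute $\gamma_\sigma,c_t,\chi_j$ from these numbers by Lemma 2(c). Set them to zero if $\|s^\sigma\|>\|x_k^\sigma\|$ for some $\sigma$.
3. Reply with the right side of (9), evaluated with the current vectors, plus $\lambda\sum_{j:\,T_j\le k}\chi_je_j$.

Each reply depends only on $U'$ and the messages so far. The resulting likelihood $\widetilde P(y\mid U')$ therefore integrates to one in $y$.

Let $U$ consist of the final vectors. For fixed $y$, the map $U'\mapsto U$ is a composition of $J$ steps. Step $j$ applies $I+\theta_j\Pi_j$ to one column, where $\Pi_j$ depends only on $y$ and on other columns. By (15), those columns already have their final values. The map is therefore a bijection, and Fubini's theorem gives
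$$
dU'=\prod_j(1+\theta_j)^{-\dim W_j}\,dU.
$$

For $k\le T_j$, the relevant block of $x_k$ lies in $W_j$, so $\langle v_{t_j},x_k\rangle=(1+\theta_j)\langle v'_{t_j},x_k\rangle$. Thus step 2 always uses exactly $s=U^{\mathsf T}x_k$. If $(U,y)\in\mathcal E'$, the vectors $e_j$ coincide with those of Subsection C. By (17), the $k$th reply is then
$$
B_U(x_k)+\lambda\sum_{j:\,T_j>k}c_{t_j}(x_k)e_j+\lambda\sum_{j:\,T_j\le k}\chi_j(x_k)e_j=(B_U+h)(x_k).
$$
Hence (4) gives $\widetilde P(y\mid U')\ge e^{-\Lambda}P(y\mid B_U)$ on $\mathcal E'$.

It remains to compare the Gaussian densities. On $\mathcal E'$,
$$
\|v_{t_j}\|^2-\|v'_{t_j}\|^2=\varrho_j^2\big(1-(1+\theta_j)^{-2}\big)\ge\theta_j\beta_j^2/2.
$$
Also, $\dim W_j\le K+m\le p\beta_j^2/16$, by (16) and the assumption on $p$. Consequently,
$$
\ln\left[\frac{Q(U')}{Q(U)}\prod_j(1+\theta_j)^{-\dim W_j}\right]\ge\sum_j\theta_j\Big(\frac{p\beta_j^2}8-\frac{p\beta_j^2}{16}\Big)=\frac{JpD}{768\lambda}.
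$$
The second experiment has total probability one. Changing variables and restricting to $\mathcal E'$ gives
$$
1=\iint Q(U')\,\widetilde P(y\mid U')\,dU'\,dy\ \ge\ \exp\Big(\frac{JpD}{768\lambda}-\Lambda\Big)\,\mathbb P(\mathcal E').
$$

Since $J\ge m/(12\ell)$ and $\lambda=C_0m$, choosing the absolute constant in $\Lambda$ small enough ensures $\Lambda\le JpD/(1536\lambda)$. For large $C_2$, we also have $\ln(mK\ell)+3\le pD/(1536\lambda)$. Summing over the types gives $\mathbb P(\mathcal E)\le e^{-3J}\le e^{-3}$. ∎
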